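# The Number of Sampling Rates Served by a Single Code in Memoryless Channels with Sampled Cyclostationary Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cyclostationary Gaussian interference is sampled asynchronously, the resulting memoryless channel has the same capacity at every such sampling rate. This capacity has been proposed as a safe design rate for systems with imprecise clocks, but the codes that achieve it depend on the sampling rate. In this work we determine how far this dependence can be removed. We assume no feedback, a receiver that knows the sampling rate, and a noise variance that is Riemann integrable, bounded away from zero and not almost everywhere constant.

Below the constant-power rate $C_0$, one code sequence serves all asynchronous sampling rates. At any rate $C_0+\delta$ strictly between $C_0$ and capacity it serves only finitely many, and the best probability of correct decoding, averaged over an interval of sampling rates, has order $1/l$ at blocklength $l$. As $\delta\to0$, the largest number of asynchronous sampling rates served is $\Theta(1/\delta)$ if the variance is continuous and piecewise $C^2$. For on-off interference that switches on at the sampling origin, it is
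$$\frac1\delta\exp\left(\big(2\sqrt{\ln 2}+o(1)\big)\sqrt{\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}}\right),$$
and the same expression is an upper bound for every variance of bounded variation. The upper bound rests on a sharp analogue of Gál's theorem on GCD sums for arbitrary irrational points of the circle.

## I. Introduction

In interference-limited communications the dominant noise is another digital signal, whose statistics are periodic in time. The receiver's clock is rarely locked to this period. When the sampling interval and the period are incommensurable, sampling is called *asynchronous*, and the sampled noise is no longer cyclostationary.

Capacity with synchronous sampling was derived in [2]. Shlezinger, Abakasanga, Dabora and Eldar [1] treated memoryless channels with asynchronous sampling, expressing capacity as the limit inferior of a sequence of synchronous capacities. They observed that the synchronous capacity is sensitive to the sampling rate and offset, whereas the asynchronous capacity is stable. They therefore recommended designing codes at rates up to the latter, as protection against clock errors. Subsequent work addressed noise with memory [3] and the dual source coding problem [4], [5]. In these works the code may depend on the exact ratio between the sampling interval and the period.

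To make the recommendation operational, one would like to strengthen the coding theorem of [1] so that a single code works at many sampling rates. This is a compound channel problem [6], [7]. General compound capacity formulas leave an optimization over input processes, and do not indicate which sampling rates can share an input. The related work [8] studies samplers that are universal over channels, rather than codes that are universal over samplers.

In this paper we find the limits of such a strengthening, for a variance that is not almost everywhere constant and a receiver that knows the sampling rate. Universality holds below the rate $C_0$ achieved with constant power. Above $C_0$, a code sequence serves only finitely many asynchronous sampling rates. Our main result gives the growth of this number as the code rate decreases to $C_0$. It includes the sharp constant for the rectangular limit of the time division multiple access (TDMA) example of [1], at zero sampling offset.

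The main difficulty is that distinct sampling rates may alias different harmonics of the noise variance onto the same frequency. One power allocation can then benefit all of them. For integer multiples of one irrational number, such overlaps are measured by the GCD sums of Gál [9], whose theory was developed further in [10]–[12]. Sampling rates may also differ by rational shifts, and we show that this changes the extremal order.

Several of our tools come from earlier work. The trees in the upper bound are the Bruhat–Tits trees behind Conway's hyperdistance between lattices [13]. Bounding a quadratic form on small sets by a tensorized norm inequality is the hypercontractive method, as used in [14]. The lower bound adapts Soundararajan's resonance method [15], and the weighted arithmetic–geometric mean step in the upper bound also has a counterpart there.

The rest of this paper is organized as follows. Section II formulates the problem. Section III states and discusses the results, Section IV gives examples, and Section V concludes. The proofs are in the appendices.

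Throughout, rates are in nats unless stated otherwise, and $p$ denotes a prime. We write $\mathbb T=\mathbb R/\mathbb Z$, $e(t)=\exp(2\pi\sqrt{-1}\,t)$, $\hat F(m)=\int_0^1F(t)e(-mt)\,dt$ and $a^+=\max\{a,0\}$. The letter $c$ denotes positive constants that may change between occurrences. For large $x$, let
$$\Lambda(x)\triangleq\exp\left(2\sqrt{\frac{\ln2\cdot\ln x}{\ln\ln x}}\right).$$

## II. Problem Formulation

We present the channel in Subsection II-A and define the quantities to be studied in Subsection II-B.

### A. Channel Model

Let the noise have period $T_{\rm pw}$ and variance $s(t/T_{\rm pw})$ at time $t$. We call the $1$-periodic function $s$ the *profile*. Throughout the paper, $s$ is Borel, Riemann integrable, not almost everywhere constant, and satisfies $0<s_{\min}\le s\le s_{\max}<\infty$. This covers the nonconstant continuous profiles of [1] as well as rectangular pulses.

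For a sampling interval $T_{\rm s}$, the *sampling ratio* is $\alpha=T_{\rm s}/T_{\rm pw}\in(0,1)$. The channel of [1] is
$$Y[i]=x[i]+W[i],\qquad W[i]\sim\mathcal N\big(0,s(i\alpha)\big),\qquad i=1,\dots,l,\tag{1}$$
with independent noise samples and no feedback. Every codeword satisfies $\sum_i x[i]^2\le lP$, where $P>0$. Sampling is asynchronous when $\alpha$ is irrational.

Let $\rho^*=(\nu-s)^+$, with $\nu$ chosen so that $\int_0^1\rho^*=P$, and define
$$C_0\triangleq\frac12\int_0^1\ln\Big(1+\frac P{s(t)}\Big)dt,\qquad C_{\rm wf}\triangleq\frac12\int_0^1\ln\Big(1+\frac{\rho^*(t)}{s(t)}\Big)dt .$$
These are the familiar constant-power and water-filling rates [16], and $C_0<C_{\rm wf}$ by strict concavity. For each fixed irrational $\alpha$, Weyl's equidistribution theorem shows that the capacity studied in [1] equals $C_{\rm wf}$. This fact is recovered in Appendix C, and we claim no novelty for it.

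### B. Definitions

**Definition 1 (Served ratios).** A *code sequence* of rate $R$ consists, for each $l$, of a codebook of $\lceil e^{lR}\rceil$ codewords obeying the power constraint. Let $P_c^{(l)}(\alpha)$ be its probability of correct decoding on (1), for a uniform message and a maximum-likelihood receiver that knows $\alpha$. The sequence *serves* $\alpha$ if $P_c^{(l)}(\alpha)\to1$.

**Definition 2 (Service number).** For a nonempty open interval $I\subseteq(0,1)$, let $N_I(R)$ be the supremum, over code sequences of rate $R$, of the number of irrational $\alpha\in I$ that are served.

The interval $I$ represents the clock tolerance and may be arbitrarily short.

**Definition 3 (Commensurability index).** For irrational $\alpha,\alpha'\in\mathbb T$, the integer pairs $(m,m')$ with $m\alpha=m'\alpha'$ in $\mathbb T$ form a group. It is either trivial or generated by one pair $(a,a')$ with $aa'\neq0$. Set $\Delta(\alpha,\alpha')=\infty$ in the first case and $\Delta(\alpha,\alpha')=|aa'|$ in the second.

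For a real Riemann integrable $F$ on $\mathbb T$ and irrational $\alpha$, let $F_\alpha[i]=F(i\alpha)-\hat F(0)$. On the linear span $\mathcal B$ of these sequences, define
$$\langle u,v\rangle=\lim_{l\to\infty}\frac1l\sum_{i=1}^lu[i]v[i],\qquad \|u\|^2=\langle u,u\rangle .$$
The limits exist, and
$$\langle F_\alpha,G_{\alpha'}\rangle=\sum_{\substack{m,m'\ne0\\ m\alpha=m'\alpha'\text{ in }\mathbb T}}\hat F(m)\overline{\hat G(m')}.\tag{2}$$
For trigonometric polynomials this is immediate. In general, Weyl's theorem shows that the mean square of a Fourier truncation error along $i\alpha$ equals its squared $L^2(\mathbb T)$ norm, which tends to zero.

## III. Coding for Several Sampling Rates

We first give an arithmetic inequality in Subsection III-A. Subsection III-B reduces the coding problem to a quadratic one. The main results follow in Subsection III-C and are discussed in Subsection III-D.

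### A. GCD Sums on the Circle

**Theorem 1.** *As $K\to\infty$, uniformly over sets $\mathcal A$ of $K$ irrational points of $\mathbb T$,*
$$\sum_{\alpha,\alpha'\in\mathcal A}\frac1{\Delta(\alpha,\alpha')}\le K\,\Lambda(K)^{1+o(1)}.$$
*The exponent $1$ cannot be replaced by a smaller constant.*

*Proof:* The bound is proved in Appendix A, and its sharpness in Appendix D-C. ∎

For an irrational $\theta$ and positive integers $n,n'$, we have $\Delta(n\theta,n'\theta)=nn'/\gcd(n,n')^2$. On such points Gál [9] proved that the maximal order of the sum is $K(\ln\ln K)^2$. Theorem 1 shows that general points allow a much larger sum.

### B. A Finite Set of Sampling Rates

Define $h(t)\triangleq1/(s(t)+P)$, so that $h/2$ is the marginal rate per unit power under constant-power transmission.

**Proposition 1.** *Let $\mathcal A$ be a set of $K$ irrational ratios, and let $\delta>0$.*

*(a) If a code sequence of rate $C_0+\delta$ serves all of $\mathcal A$, then*
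$$\delta\le\frac{(s_{\max}+P)^2}{2}\Big\|\frac1K\sum_{\alpha\in\mathcal A}h_\alpha\Big\|^2 .$$

*(b) Suppose that $g\in\mathcal B$ satisfies $\langle g,h_\alpha\rangle\ge\gamma\|g\|>0$ for all $\alpha\in\mathcal A$. If $\delta<P^2\gamma^2/8$, then some code sequence of rate $C_0+\delta$ serves all of $\mathcal A$.*

*Proof:* See Appendix B. ∎

### C. The Number of Sampling Rates Served

We first locate the threshold for universality.

**Theorem 2.**

*(a) If $0<R<C_0$, one code sequence of rate $R$ serves every irrational ratio.*

*(b) If $R>C_0$, then $N_{(0,1)}(R)<\infty$.*

*(c) If $C_0<R<C_{\rm wf}$, then for every $I$, as $l\to\infty$,*
$$\sup_{\text{codebooks of rate }R}\ \int_IP_c^{(l)}(\alpha)\,d\alpha=\Theta(1/l).$$

*(d) Suppose that $\rho^*$, up to null sets, has no period $1/a$ with integer $a\ge2$. Then $N_{(0,1/2)}(R)=1$ for all $R<C_{\rm wf}$ sufficiently close to $C_{\rm wf}$.*

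**Corollary 1.** *Let $C_0<R<C_{\rm wf}$, and let a helper who knows $\alpha$ send $k_l$ bits that select the codebook before transmission. Vanishing error probability on a set of ratios of positive measure requires $k_l\ge\log_2l-O(1)$. With $k_l=\log_2l+O(1)$, it is attainable at every irrational ratio.*

*Proof:* Theorem 2 and Corollary 1 are proved in Appendix C. ∎

Our main result describes the transition between parts (a) and (b) of Theorem 2.

**Theorem 3.** *Fix $P$ and $I$, and let $\delta\downarrow0$.*

*(a) Every profile satisfies $N_I(C_0+\delta)\ge c/\delta$. If $s$ is continuous and piecewise $C^2$, then $N_I(C_0+\delta)=\Theta(1/\delta)$.*

*(b) If $s$ has bounded variation, then*
$$N_I(C_0+\delta)\le\frac1\delta\,\Lambda(1/\delta)^{1+o(1)}.\tag{3}$$

*(c) Equality holds in (3) for every profile that equals $s_1$ on $[0,\tau)$ and $s_0$ on $[\tau,1)$, where $0<\tau<1$ and $s_0\ne s_1$ are positive. It also holds for some absolutely continuous profile.*

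*(d) For every nonincreasing $\psi:(0,1)\to(0,\infty)$, some continuous profile satisfies $N_I(C_0+\delta)\ge\psi(\delta)$ for all small $\delta$.*

*Proof:* The details are in Appendix D, and we outline (b) and (c). Bounded variation gives $|\langle h_\alpha,h_{\alpha'}\rangle|\le c/\Delta(\alpha,\alpha')$, so (b) follows from Proposition 1(a) and Theorem 1. For (c) we use the ratios $(\theta+j)/d$, with $d$ in a suitable family of squarefree integers. Each divisor of $d$ aliases a harmonic onto a frequency shared with many other ratios. A multiplicatively weighted sum of sinusoids at these frequencies is then the sequence $g$ of Proposition 1(b). ∎

### D. Discussion

Theorem 2 shows that the coding theorem of [1] cannot be made uniform over any interval of sampling ratios. Suppose that $\alpha$ is drawn uniformly from such an interval. Capacity then equals $C_{\rm wf}$ almost surely, yet every code sequence of rate above $C_0$ fails with probability $1-O(1/l)$. This holds even though the phase of the interference at the time origin is known exactly. Unless the transmitter learns the ratio, the safe design limit is $C_0$.

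Theorem 3 shows that the remaining room for improvement depends on the regularity of the profile. The rates $C_0$ and $C_{\rm wf}$, in contrast, depend only on the distribution of its values. By part (d), the continuity assumed in [1] gives no growth bound by itself.

Two restrictions should be noted. The achievability results use the receiver's knowledge of $\alpha$, while the converses hold with or without it. Also, (3) holds at every sampling offset, but we prove the matching lower bound for pulses only when an edge lies at the sampling origin. We do not determine the growth at other offsets.

## IV. Examples

Consider the TDMA profile of [1, Sec. IV], with variance $5$ during a burst and $0.2$ between bursts. Take $P=1$, zero offset, zero rise time and duty cycle $\tau=0.75$. Water-filling puts all the power between the bursts. In bits per channel use,
$$C_{\rm wf}=\tfrac18\log_221\approx0.549,\qquad C_0=\tfrac18\log_26+\tfrac38\log_21.2\approx0.422 .$$
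An arbitrarily small fixed clock tolerance therefore costs about $23\%$ of capacity.

With the rise time $0.01$ used in [1], the profile is continuous and piecewise linear, so the service number is $\Theta(1/\delta)$. With zero rise time it is $\delta^{-1}\Lambda(1/\delta)^{1+o(1)}$. In both cases $\rho^*$ attains its maximum on a single arc, so Theorem 2(d) applies. A code sequence close enough to capacity thus serves at most one asynchronous ratio in $(0,1/2)$.

## V. Conclusions

We studied how many asynchronous sampling rates can share a code over a memoryless channel with sampled cyclostationary Gaussian noise, when the receiver knows the sampling rate. All of them can below the constant-power rate, and only finitely many can above it. We found the order of this number for continuous piecewise $C^2$ profiles. We also found its extremal growth over profiles of bounded variation, which is attained by rectangular TDMA interference at zero offset.

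## Appendix A. Proof of Theorem 1

We prove a norm inequality on a forest for each prime, and then embed $\mathcal A$ in a product of forests.

Let $\eta\downarrow0$, $L=\ln(1/\eta)$ and $r=2/(1+\eta)$. Mertens' estimate states that $\sum_{p\le t}1/p=\ln\ln t+\text{const}+O(1/\ln t)$. By partial summation, for $\eta^{-2}/L\le y<y'\le\infty$,
$$\sum_{y<p\le y'}\frac1{2p\ln(p\eta)}=\frac1{2L}\Big[\ln\Big(1-\frac Lt\Big)\Big]_{t=\ln y}^{t=\ln y'}+O(L^{-2}).\tag{A.1}$$

### A. An Inequality on Forests

**Lemma A.1.** *There are numbers $\varepsilon_p=\varepsilon_p(\eta)\ge0$ with*
$$\sum_p\varepsilon_p\le\frac{\ln2+o(1)}{2\eta L}$$
*and the following property. On every forest with degrees at most $p+1$, all finitely supported $u,v\ge0$ satisfy*
$$\sum_{x,x'}p^{-\operatorname{dist}(x,x')}u(x)v(x')\le e^{\varepsilon_p}\|u\|_r\|v\|_r .$$
*The distance between different components is infinite.*

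*Proof:* We may assume that the forest is finite. The matrix $\mathsf K=(p^{-\operatorname{dist}(x,x')})$ is positive semidefinite, being the covariance of a first-order autoregression along each tree. By Cauchy–Schwarz it suffices to take $u=v$ and $\|u\|_r=1$. Then $\|u\|_2\le1$.

Choose a root in each component, with one root at a maximizer $o$ of $u$. Write $x^\uparrow$ for the parent of $x$. Let $(\mathsf Uu)(x)=u(x^\uparrow)$, with value $0$ at the roots, so that $\|\mathsf U\|_{2\to2}\le\sqrt{p+1}$. Every path goes up and then down. Hence, entrywise,
$$\mathsf K\le\sum_{i,j\ge0}p^{-i-j}\,\mathsf U^i(\mathsf U^T)^j .\tag{A.2}$$

*Small primes.* By (A.2), $\|\mathsf K\|_{2\to2}\le(1-\sqrt{p+1}/p)^{-2}$, so $\varepsilon_p=O(p^{-1/2})$ is admissible. We use this for $p\le y\triangleq\eta^{-2}/L$. These primes contribute $O(\sqrt y/\ln y)=O(\eta^{-1}L^{-3/2})$.

*Large primes.* Let $p>y$ and put $\ell(x)=-r\ln u(x)$, omitting all terms with $u(x)=0$. For $x\ne o$ we have $u(x)^r\le1/2$, and so $\ell(x)\ge\ln2$. Define
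$$D=\eta\sum_{x\ne o}u(x)^2\ell(x).$$
Since $u^r=u^2e^{\eta\ell}\ge u^2(1+\eta\ell)$, the diagonal of $\mathsf K$ contributes
$$\|u\|_2^2\le1-D.\tag{A.3}$$

By (A.2), the part of $\mathsf K$ at distance at least two has norm $O(1/p)$. Its $(o,o)$ entry is zero. Let $u'$ be $u$ with its value at $o$ set to zero, so that $D\ge\eta\ln2\,\|u'\|_2^2$. This part therefore contributes at most
$$O(\|u'\|_2/p)\le D/L+O\big(L/(\eta p^2)\big).\tag{A.4}$$

For distance one, put $\eta'=\eta(1-1/L)$ and $\ell_p=r\ln(p\eta/4)>0$. We claim that every non-root $x$ satisfies
$$\frac2p\,u(x)u(x^\uparrow)\le\eta'u(x)^2\ell(x)+\frac{u(x^\uparrow)^2}{p^2\eta'\ell_p}.\tag{A.5}$$
If $\ell(x)\ge\ell_p$, this follows from the arithmetic–geometric mean inequality. Otherwise $u(x)>4/(p\eta)$. As $u(x^\uparrow)\le1$, the left side is then at most $\eta u(x)^2/2$, which is at most $\eta'u(x)^2\ln2$ for small $\eta$. This proves the claim.

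Sum (A.5) over $x$, using that each vertex has at most $p+1$ children, and add (A.3) and (A.4). The terms in $D$ cancel, leaving $u^T\mathsf Ku\le1+\varepsilon_p$ with
$$\varepsilon_p=\frac{p+1}{p^2\eta'\ell_p}+O\Big(\frac L{\eta p^2}\Big).$$
Uniformly for $p>y$, the first term is $(1+o(1))/(2\eta p\ln(p\eta))$. By (A.1), these terms sum to $(\ln2+o(1))/(2\eta L)$. The second terms sum to $O(\eta L^2)$. ∎

### B. Embedding in a Product of Forests

For irrational points of $\mathbb T$, write $\alpha\sim_p\alpha'$ if $m\alpha=m'\alpha'$ for some integers $m,m'$ not divisible by $p$. This is an equivalence relation, and $\pi[\alpha]=[p\alpha]$ is a well-defined map on its classes.

The map $\pi$ has no periodic points. Indeed, $p^k\alpha\sim_p\alpha$ with $k\ge1$ gives $(mp^k-m')\alpha=0$ with a nonzero coefficient, which is impossible.

The map $\pi$ is also at most $p$-to-one. If $\pi[\alpha']=\pi[\alpha]$, then $m'\alpha'=m\alpha+j/p$ for some $j$, with $p\nmid mm'$. Choosing $j'$ with $mj'\equiv j\pmod p$ gives $[\alpha']=[\alpha+j'/p]$.

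Joining each class to its image therefore produces a forest with degrees at most $p+1$. Let $\operatorname{dist}_p$ denote its distance. If $a\alpha=a'\alpha'$, and $p^i$ and $p^j$ exactly divide $a$ and $a'$, then $\pi^i[\alpha]=\pi^j[\alpha']$. Hence, for every finite set $\mathcal S$ of primes,
$$\frac1{\Delta(\alpha,\alpha')}\le\prod_{p\in\mathcal S}p^{-\operatorname{dist}_p([\alpha],[\alpha'])}.\tag{A.6}$$

Choose a nonempty $\mathcal S$ containing all prime factors of the finite values of $\Delta$ on $\mathcal A\times\mathcal A$. Two points of $\mathcal A$ that are equivalent for all $p\in\mathcal S$ have $\Delta=1$, so $\alpha'=\pm\alpha$. Thus $\mathcal A$ maps at most two-to-one into the product of the forests. The multiplicity function $u$ of this map satisfies $\|u\|_r^2\le4K^{1+\eta}$.

Lemma A.1 extends to the product, with constant $\prod_pe^{\varepsilon_p}$. To see this, apply it in one coordinate, then to the resulting partial $\ell^r$ norms in the next, and so on. By (A.6),
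$$\sum_{\alpha,\alpha'\in\mathcal A}\frac1{\Delta(\alpha,\alpha')}\le4K\exp\Big(\eta\ln K+\frac{\ln2+o(1)}{2\eta L}\Big).$$
Take $\eta^2=\ln2/(\ln K\ln\ln K)$. Then $2L\sim\ln\ln K$, and the bound follows. ∎

## Appendix B. Proof of Proposition 1

### A. Two Coding Bounds

Let $\rho_i$, which depends on $l$, be the average of $x[i]^2$ over a codebook. Then $\sum_i\rho_i\le lP$. Fano's inequality and the maximum-entropy property of the Gaussian law show that every served $\alpha$ satisfies
$$R\le\liminf_{l\to\infty}\frac1{2l}\sum_{i=1}^l\ln\Big(1+\frac{\rho_i}{s(i\alpha)}\Big).\tag{B.1}$$
For achievability we use a standard random coding argument.

**Lemma B.1.** *Fix $R,\zeta,M>0$, and let $l$ be sufficiently large. Let $\rho_i\in[0,M]$ satisfy $\sum_i\rho_i\le l(P-\zeta)$. Let $\mathcal V$ be a set of at most $l^3$ positive variance vectors, each satisfying*
$$\frac1{2l}\sum_i\ln(1+\rho_i/v_i)\ge R+\zeta .$$
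*Then one codebook of rate $R$ has error probability at most $1/l$ whenever the noise variances are known to the receiver and are coordinatewise at most some $v\in\mathcal V$.*

*Proof:* Draw the symbols independently from $\mathcal N(0,\rho_i)$. For $v\in\mathcal V$, the information density is $\frac12\sum_i\ln(1+\rho_i/v_i)$ plus half the difference of two $\chi^2_l$ variables. Threshold decoding at $l(R+\zeta/2)$ therefore has exponentially small average error, uniformly in $v$.

By Bernstein's inequality, a codeword violates the power constraint with exponentially small probability. Replace such codewords by zero and count their messages as errors. The expected sum of the error probabilities over $\mathcal V$ is then less than $1/l$, so a suitable codebook exists. A receiver facing smaller variances can add independent noise. ∎

### B. Proof of Part (a)

Write $\bar h=\hat h(0)$ and $w_i=K^{-1}\sum_\alpha h(i\alpha)$. We use the identity
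$$\ln(1+\rho/s)=\ln(1+P/s)+\ln\big(1+(\rho-P)h\big).\tag{B.2}$$
Apply Jensen's inequality, then the tangent bound for the logarithm at $w_i/\bar h$, and then $\ln x\le x-1$:
$$\begin{aligned}\frac1K\sum_\alpha\ln\big(1+(\rho_i-P)h(i\alpha)\big)&\le\ln\big(1+(\rho_i-P)w_i\big)\\&\le\ln\frac{w_i}{\bar h}+\frac{\bar h}{w_i}-1+\bar h(\rho_i-P)\\&\le\frac{(w_i-\bar h)^2}{w_i\bar h}+\bar h(\rho_i-P).\end{aligned}$$
The last term has nonpositive average over $i$, and $w_i,\bar h\ge1/(s_{\max}+P)$. Averaging (B.1) over $\mathcal A$ and applying Weyl's theorem proves (a). ∎

### C. Proof of Part (b)

Let $u$ minimize $\|u\|$ over the convex hull of $\{h_\alpha\}_{\alpha\in\mathcal A}$. Since $\langle g,u\rangle\ge\gamma\|g\|$, we have $\|u\|\ge\gamma$. Minimality gives $\langle u,h_\alpha\rangle\ge\|u\|^2$ for each $\alpha\in\mathcal A$. Moreover, $u$ has time average zero and $|u[i]|\le1/P$.

Set $\rho_i=P+P^2u[i]/2$. This allocation is positive and bounded, has time average $P$, and satisfies $|(\rho_i-P)h(i\alpha)|\le1/2$. Use (B.2) and the bound $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. For each $\alpha\in\mathcal A$, the right side of (B.1) is then at least
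$$C_0+\frac{P^2}4\langle u,h_\alpha\rangle-\frac{P^2}8\|u\|^2\ge C_0+\frac{P^2\gamma^2}8 .$$
Multiply the $\rho_i$ by a constant slightly below one and apply Lemma B.1. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

### A. Parts (a) and (b)

Let $R<C_0$. By Riemann integrability there are a periodic step function $\tilde s\ge s$ and $\zeta>0$ with $\frac12\int\ln(1+(P-\zeta)/\tilde s)>R+\zeta$. As $\alpha$ ranges over $(0,1)$, the vector $(\tilde s(i\alpha))_{i\le l}$ takes $O(l^2)$ values. Apply Lemma B.1 with $\rho_i=P-\zeta$ to those vectors that meet its hypothesis. By Weyl's theorem, the vector of each irrational $\alpha$ is included for all large $l$. This proves (a).

For $m\ne0$, at most $|m|$ points of $\mathbb T$ share a value of $m\alpha$. The sequence $\sum_{\alpha\in\mathcal A}e(im\alpha)$ therefore has mean square at most $|m|K$. By the triangle inequality, for every $M$,
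$$\Big\|\frac1K\sum_{\alpha\in\mathcal A}h_\alpha\Big\|\le\frac1{\sqrt K}\sum_{0<|m|\le M}\sqrt{|m|}\,|\hat h(m)|+\Big(\sum_{|m|>M}|\hat h(m)|^2\Big)^{1/2}.\tag{C.1}$$
Thus the left side tends to zero as $K\to\infty$, uniformly in $\mathcal A$. Proposition 1(a) gives (b). ∎

### B. The Converse in Part (c) and in Corollary 1

**Lemma C.1.** *Let $F$ be real and Riemann integrable with mean zero, let $|\omega_i|\le T$, and let $\zeta>0$. The set of $\alpha\in(0,1)$ with $\sum_{i\le l}\omega_iF(i\alpha)>\zeta l$ has measure at most $c/l$, where $c$ depends only on $F,T,\zeta$.*

*Proof:* Choose trigonometric polynomials $F_-\le F\le F_+$ with $|\hat F_\pm(0)|\le\zeta/(2T)$. The sum is at most
$$\sum_i\omega_i^+F_+(i\alpha)-\sum_i(-\omega_i)^+F_-(i\alpha).$$
The constant Fourier terms contribute at most $\zeta l/2$. By orthogonality, each of the finitely many other harmonics contributes a function of $\alpha$ with $L^2$ norm $O(\sqrt l)$. Chebyshev's inequality completes the proof. ∎

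Let $R=C_0+\delta$, write $v_i=s(i\alpha)$, and fix a large $T>P$. We use the reference output density
$$q_\alpha=\prod_{i=1}^l\Big[\Big(1-\frac PT\Big)\mathcal N(0,v_i+P)+\frac PT\,\mathcal N(0,v_i+T)\Big].$$
Let $\imath_x$ be the log-likelihood ratio of the channel law to $q_\alpha$, evaluated at the output when the codeword $x$ is sent. Since the decoding regions are disjoint, the argument of Verdú and Han [17] gives
$$P_c^{(l)}(\alpha)\le\frac1{\lceil e^{lR}\rceil}\sum_x\Pr\big(\imath_x>l(C_0+4\delta/5)\big)+e^{-l\delta/5}.\tag{C.2}$$

Fix $x$ and let $\mathcal S=\{i:x[i]^2>T\}$, so that $|\mathcal S|\le lP/T$. Put $T_i=T$ on $\mathcal S$ and $T_i=P$ elsewhere. Keeping only the corresponding term in each factor of $q_\alpha$ gives
$$\imath_x\le J+l\Big(\frac PT\ln\frac TP-\ln\Big(1-\frac PT\Big)\Big),$$
where $J$ is the log-likelihood ratio against $\prod_i\mathcal N(0,v_i+T_i)$. Direct computation yields
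$$\mathbb EJ=\frac12\sum_i\Big[\ln\Big(1+\frac{T_i}{v_i}\Big)+\frac{x[i]^2-T_i}{v_i+T_i}\Big],\qquad\operatorname{Var}J=\sum_i\frac{x[i]^2v_i+T_i^2/2}{(v_i+T_i)^2}\le l .$$
The indices in $\mathcal S$ contribute at most $\frac{lP}{2T}\big(1+\ln(1+T/s_{\min})\big)$ to $\mathbb EJ$.

Let $\omega_i=(x[i]^2-P)/2$ off $\mathcal S$ and $\omega_i=0$ on $\mathcal S$. Then $|\omega_i|\le T$ and $\sum_i\omega_i\le0$. Put $f=\frac12\ln(1+P/s)$. For $T$ large enough, independently of $x$, $l$ and $\alpha$,
$$\imath_x\le(J-\mathbb EJ)+l\Big(C_0+\frac\delta5\Big)+\sum_i\big(f(i\alpha)-C_0\big)+\sum_i\omega_i\big(h(i\alpha)-\bar h\big).$$
By Lemma C.1, both sums are at most $l\delta/5$ outside a set of $\alpha$ of measure $O(1/l)$, uniformly in $x$. Outside this set, the probability in (C.2) is at most $25/(\delta^2l)$. Integrating (C.2) gives $\int_0^1P_c^{(l)}(\alpha)\,d\alpha\le c/l$.

With $2^{k_l}$ codebooks, the integral of the largest of their success probabilities is at most $2^{k_l}c/l$. This proves the necessity claim of Corollary 1. ∎

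### C. Achievability in Part (c) and in Corollary 1

Let $R<C_{\rm wf}$. Take a continuous periodic majorant of $s$ that is close to $s$ in $L^1$, and add a small positive constant to obtain $\tilde s$. Put $\tilde\rho=(\nu-\tilde s)^+$. These choices can be made so that, for some $\zeta>0$,
$$\int\tilde\rho<P-2\zeta,\qquad\int\tfrac12\ln(1+\tilde\rho/\tilde s)>R+2\zeta .$$
By uniform continuity there is $w>0$ such that, whenever $|t-t'|\le w$, we have $s(t)\le\tilde s(t')$ and each integrand changes by at most $\zeta$.

Take a grid of $O(l)$ points within distance $w/l$ of every point of $(0,1)$. For each grid point $\beta$, apply Lemma B.1 with $\rho_i=\tilde\rho(i\beta)$ and $v_i=\tilde s(i\beta)$, provided that its hypotheses hold. The resulting codebook has error at most $1/l$ at all ratios within $w/l$ of $\beta$.

For a fixed irrational $\alpha$, Weyl's theorem shows that the hypotheses hold at the nearest grid point for all large $l$. Describing this point takes $\log_2l+O(1)$ bits, which completes the proof of Corollary 1. Taking $\alpha\in I$ gives the lower bound in (c), and also $N_I(R)\ge1$. ∎

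### D. Part (d)

For $v\in[s_{\min},s_{\max}]$, consider $\varphi(\rho)=\frac12\ln(1+\rho/v)-\rho/(2\nu)$ on $\rho\ge0$. It is maximal at $(\nu-v)^+$, decreases beyond $\nu$, and is strongly concave on $[0,\nu]$, uniformly in $v$. Hence
$$\varphi(\rho)\le\varphi\big((\nu-v)^+\big)-c\big(\min\{\rho,\nu\}-(\nu-v)^+\big)^2 .$$
By (B.1) and Weyl's theorem, every served irrational $\alpha$ satisfies
$$\limsup_{l\to\infty}\frac cl\sum_i\big(\min\{\rho_i,\nu\}-\rho^*(i\alpha)\big)^2\le C_{\rm wf}-R .$$
In particular $R\le C_{\rm wf}$. If two irrational ratios are served, then $\|\rho^*_\alpha-\rho^*_{\alpha'}\|^2\le4(C_{\rm wf}-R)/c$.

Let $E_a=\sum_{j\ne0}|\widehat{\rho^*}(ja)|^2$. By hypothesis $E_a<E_1$ for $a\ge2$, and $E_a\to0$. Thus $E\triangleq\sup_{a\ge2}E_a<E_1$. Distinct irrational points of $(0,1/2)$ have $\Delta>1$, so (2) and Cauchy–Schwarz give
$$\|\rho^*_\alpha-\rho^*_{\alpha'}\|^2\ge2E_1-2\sqrt{E_1E}>0 .$$
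The two bounds are incompatible when $R$ is close to $C_{\rm wf}$. ∎

## Appendix D. Proof of Theorem 3

### A. Parts (a) and (b)

Choose $K$ ratios in $I$ that, together with $1$, are linearly independent over $\mathbb Q$. By (2), the sequences $h_\alpha$ are orthogonal and have a common positive norm. Proposition 1(b) applies with $g=\sum_\alpha h_\alpha$ and $\gamma^2=c/K$, so $N_I(C_0+\delta)\ge c/\delta$.

If $s$ is continuous and piecewise $C^2$, then $\hat h(m)=O(m^{-2})$. Letting $M\to\infty$ in (C.1) and applying Proposition 1(a) gives $\delta\le c/K$ for every served set of size $K$. This proves (a).

If $s$ has bounded variation, then $\hat h(m)=O(1/|m|)$, and (2) gives $|\langle h_\alpha,h_{\alpha'}\rangle|\le c/\Delta(\alpha,\alpha')$. Take a served set of size $K=N_I(C_0+\delta)$, which is finite and tends to infinity as $\delta\to0$. By Proposition 1(a) and Theorem 1,
$$\delta\le\frac c{K^2}\sum_{\alpha,\alpha'}\frac1{\Delta(\alpha,\alpha')}\le\frac{\Lambda(K)^{1+o(1)}}K.\tag{D.1}$$
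Hence $\ln K\le(1+o(1))\ln(1/\delta)$, and substituting back gives (3). ∎

### B. Part (d)

Let $b_m=2\int_0^1h(t)\sin(2\pi mt)\,dt$. Fix an irrational $\theta$ and put
$$\mathcal F_d=\{(\theta+j)/d \bmod 1:0\le j<d\}.$$
The sets $\pm\mathcal F_d$, $d\ge1$, are pairwise disjoint, and $|\mathcal F_d\cap I|\ge d|I|-1$.

Take increasing positive integers $d_j$ and set
$$h(t)=\frac1{2P}+\frac1{4P}\sum_{j\ge1}2^{-j}\sin(2\pi d_jt),\qquad s=\frac1h-P .$$
This profile is continuous and takes values in $[P/3,3P]$. For $g[i]=\sin(2\pi i\theta)$ and $\alpha\in\mathcal F_{d_j}$, (2) gives $\langle g,h_\alpha\rangle=2^{-j}/(8P)$. By Proposition 1(b),
$$N_I(C_0+\delta)\ge d_j|I|-1\qquad\text{for }\delta<\delta_j\triangleq4^{-j-4}.$$
Choosing $d_j\ge(\psi(\delta_{j+1})+1)/|I|$ proves (d). ∎

### C. Part (c)

We prove the lower bound whenever there are $\tau\in(0,1)$, $c>0$ and a fixed sign such that
$$\pm\,m\,b_m\ge c\,\frac{\sin^2(\pi m\tau)}{\ln^2(m+2)}\qquad\text{for all }m\ge1.\tag{D.2}$$
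The rectangular pulse satisfies (D.2), since
$$m\,b_m=\frac2\pi\Big(\frac1{s_1+P}-\frac1{s_0+P}\Big)\sin^2(\pi m\tau).$$
So does the profile $s=1/h-P$ with
$$h(t)=\frac1{2P}+c\sum_{m\ge1}\frac{\sin(2\pi mt)}{m\ln^2(m+2)}$$
and small $c$. A cosine series whose coefficients are convex and tend to zero is the Fourier series of an integrable function [18, Ch. V, Thm. 1.5]. Applied to the differentiated series, this shows that the second profile is absolutely continuous.

We assume the plus sign in (D.2). For the minus sign, replace $g$ by $-g$ below.

*Step 1: The resonator.* Fix $B>1$ and let $\eta\downarrow0$; implied constants may depend on $B$. Put
$$L=\ln(1/\eta),\qquad\kappa=\ln(2-1/B),\qquad H=\frac\kappa{2L\eta^2}.$$
For primes $\eta^{-2}<p\le\eta^{-2B}$, define
$$\lambda_p=2\ln(p\eta)\in[2L,4BL],\qquad z_p=\frac1{p\eta\lambda_p}.$$
Let $\mathcal D$ be the set of squarefree products of these primes, including $1$, and let $z_d=\prod_{p\mid d}z_p$. Define
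$$g[i]=\sum_{d\in\mathcal D}z_d\sum_{\beta\in\mathcal F_d}\sin(2\pi i\beta),\qquad Z=\sum_{d\in\mathcal D}dz_d^2=\prod_p(1+pz_p^2).$$
The sinusoids are orthogonal, so $\|g\|^2=Z/2$. We have $pz_p^2\le1/(4L^2)$, and (A.1) gives
$$\sum_ppz_p^2\lambda_p=\frac1{\eta^2}\sum_p\frac1{p\lambda_p}\sim H .\tag{D.3}$$
In particular, $0\le\ln Z=O(H/L)$.

*Step 2: The sampling ratios.* Give $d\in\mathcal D$ probability $dz_d^2/Z$. The events $p\mid d$ are then independent, with probabilities $(1+o(1))pz_p^2$. Let
$$X(d)=\ln z_d^{-2}=\sum_{p\mid d}(\lambda_p+2\ln\lambda_p)=(1+o(1))\sum_{p\mid d}\lambda_p .$$
By (D.3), $\mathbb EX\sim H$ and $\operatorname{Var}X=O(LH)$. By Chebyshev's inequality, an interval of length $O(\sqrt{LH})$ around $\mathbb EX$ carries probability at least $1/2$. Hence there is $x\sim H$ such that
$$\mathcal D^*=\{d\in\mathcal D:x\le X(d)<x+1\}$$
has probability at least $1/H$. Every $d\in\mathcal D^*$ exceeds $\eta^{-2}$. For small $\eta$, the set $\mathcal A=I\cap\bigcup_{d\in\mathcal D^*}\mathcal F_d$ therefore satisfies
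$$|\mathcal A|\ge\frac{|I|}2\sum_{d\in\mathcal D^*}d\ge\frac{|I|\,Ze^x}{2H}.\tag{D.4}$$

*Step 3: The correlations.* Let $\alpha\in\mathcal F_d$ with $d\in\mathcal D^*$, and let $m\ge1$. Comparing coefficients of $\theta$ shows that $m\alpha$ lies in one of the sets $\pm\mathcal F_{d'}$ exactly when $m\mid d$. In that case $m\alpha\in\mathcal F_{d/m}$. By (2),
$$\langle g,h_\alpha\rangle=\frac12\sum_{m\mid d}b_mz_{d/m}=\frac{z_d}2\sum_{m\mid d}m\,b_m\,w(m),\qquad w(m)\triangleq\prod_{p\mid m}\eta\lambda_p .\tag{D.5}$$
Since $\eta\lambda_p\to0$ uniformly, the total weight satisfies, uniformly on $\mathcal D^*$,
$$G_d\triangleq\sum_{m\mid d}w(m)=\prod_{p\mid d}(1+\eta\lambda_p)=e^{(1+o(1))\eta H}.$$
It remains to show that the factor $\sin^2(\pi m\tau)$ in (D.2) does not remove too much of this weight.

**Lemma D.1.** *For small $\eta$ and every $d\in\mathcal D$,*
$$\sum_{m\mid d}w(m)\sin^2(\pi m\tau)\ge\tfrac12\eta^{4B}G_d .$$

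*Proof:* Call $m$ *bad* if $m\tau$ is at distance less than $\xi=\eta^{2B}/2$ from an integer, and *good* otherwise. For small $\eta$, the number $1$ is good.

Suppose that $mp$ and $mp'$ are bad, where $p\ne p'$ are primes at most $\eta^{-2B}$. Let $a$ and $a'$ be the integers nearest to $mp\tau$ and $mp'\tau$. Then $|p'a-pa'|<(p+p')\xi\le1$, so $p'a=pa'$ and $p\mid a$. Since $|m\tau-a/p|<\xi$, the number $m$ is bad. Thus, for a good $m$, at most one of our primes makes $mp$ bad.

Give each $p\mid d$ an independent exponential clock of rate $\ln(1+\eta\lambda_p)$. Let $m(t)$ be the product of the primes whose clocks have rung by time $t$. Then $m(1)$ has law $w(m)/G_d$. This Markov chain starts at a good state. From any good state, its rate of jumping to a bad state is at most $\max_p\eta\lambda_p=o(1)$. Hence $m(1)$ is good with probability at least $1/2$. Finally, every good $m$ satisfies $\sin^2(\pi m\tau)\ge4\xi^2=\eta^{4B}$. ∎

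Since $\ln p\le\lambda_p$, every divisor $m$ of $d\in\mathcal D^*$ has $\ln m\le X(d)\le2H$. Also, fixed powers of $\eta$ and $H$ are $e^{o(\eta H)}$. Combining (D.2), (D.5) and Lemma D.1 gives
$$\min_{\alpha\in\mathcal A}\langle g,h_\alpha\rangle\ge e^{-x/2}\,e^{(1+o(1))\eta H}.\tag{D.6}$$

*Step 4: Independent copies.* Repeat the construction with $\theta_1,\dots,\theta_J$, where $1,\theta_1,\dots,\theta_J$ are linearly independent over $\mathbb Q$, and add the $J$ resonators. By (2), different copies are orthogonal. The number of ratios in (D.4) is multiplied by $J$, the bound (D.6) is unchanged, and $\|g\|^2=JZ/2$. By Proposition 1(b), all these ratios are served by one code sequence of rate $C_0+\delta$ whenever $\delta<\delta_\eta/J$, where
$$\delta_\eta=\frac{e^{(2+o(1))\eta H}}{Ze^x}=e^{-(1+o(1))H}.$$

Given a small $\delta$, choose $\eta$ so that $H=(1-1/B)\ln(1/\delta)$. Then $\delta_\eta/\delta\to\infty$, and we take $J=\lfloor\delta_\eta/(2\delta)\rfloor$. This gives
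$$N_I(C_0+\delta)\ge\frac{J|I|Ze^x}{2H}=\frac1\delta\,e^{(2+o(1))\eta H}.$$
Since $\ln H\sim2L$,
$$(\eta H)^2=\frac{\kappa H}{2L}\sim\Big(1-\frac1B\Big)\ln\Big(2-\frac1B\Big)\frac{\ln(1/\delta)}{\ln\ln(1/\delta)} .$$
Letting $B\to\infty$ after $\delta\to0$ proves (c).

Finally, take a served set of size $K=\delta^{-1}\Lambda(1/\delta)^{1+o(1)}$ for a rectangular pulse. The first inequality in (D.1) gives $\sum_{\alpha,\alpha'}1/\Delta(\alpha,\alpha')\ge cK^2\delta=K\Lambda(K)^{1+o(1)}$. This proves the sharpness claim of Theorem 1. ∎
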